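# Model Merging under Exact SGD Dynamics: A Sharp Functional Scaling Law and Its Optimal Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

The functional scaling law for model merging (MM-FSL) gives the risk of a checkpoint average in power-law kernel regression. It was proved for a diffusion whose noise does not depend on the iterate. We prove a sharp version for SGD itself, with an error bound uniform over merge weights. For Gaussian features it holds throughout the stable range of learning rates and corrects the diffusion's noise term by an explicit factor, which can be arbitrarily large. We then determine the optimal asymptotic risk over all schedules below a stable cap and all nonnegative weights. On hard tasks, the best weights at a constant learning rate follow a Beta distribution. Learning rate decay improves on them if and only if the cap exceeds an explicit threshold. On easy tasks, a convex variational problem gives the optimal leading constant. It is strictly smaller than the constants of the best last-iterate schedule and of the best constant-rate tail and power averages.

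## 1 Introduction

A training run with merging involves two choices: the learning rate (LR) schedule $(\eta_k)$ and the weights of the returned model $\bar{\boldsymbol\theta}=\sum_iw_i\boldsymbol\theta_i$. Decaying the LR and averaging checkpoints both give up some progress in exchange for less noise.

Anonymous (2026), cited below as [MM], quantifies this exchange. Its main theorem expresses the merged risk of a diffusion through a signal function and a forgetting kernel. Its design theorem optimizes two one-parameter families of weights at constant LR. However, SGD's own error generates further gradient noise, which the diffusion omits. This feedback persists at the order-one LRs that are optimal on hard tasks.

**Question.** *What is the sharp merging law for SGD, and which schedule and weights minimize it jointly?*

We show that for Gaussian features the expected excess risk is, up to an explicit error,

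$$
\underbrace{S_\mu}_{\text{signal learning}}+\underbrace{\int K_\mu(\tau)\,\psi(\varphi(\tau))\,d\tau}_{\text{noise forgetting with feedback}},
\qquad
\psi(\eta)=\frac{\eta}{1-\sum_j\frac{\eta\lambda_j}{2(1-\eta\lambda_j)}}. \tag{1.1}
$$

The measure $\mu$ records the merge weights, $\varphi$ is the LR as a function of accumulated LR, and $\lambda_j$ are the feature eigenvalues. The law of [MM] has $\eta$ in place of $\psi(\eta)$.

The paper makes three contributions.

- **A sharp law for SGD.** Theorem 1 proves (1.1) with a finite-sample error bound for arbitrary weights. It also makes the signal and kernel estimates of [MM] uniform in the weights and the injection time.
- **A noise inequality for all schedules.** Proposition 1 shows that no schedule, however irregular, injects asymptotically less noise than the constant schedule with the same mean.
- **Jointly optimal design.** Theorems 2 and 3 give matching upper and lower bounds, with exact constants, over all schedules and weights.

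## 2 Related Work

**Risk of averaged SGD.** Zou et al. (2021) and Zhao et al. (2026) bound the risk of constant-step tail averaging. The latter bounds match up to constant factors, and their proof also controls noise feedback. Meterez et al. (2026) obtain rates under polynomial decay. Colomban et al. (2026) find exact last-iterate asymptotics for features that decouple the eigendirections. The stationary factor $\psi(\eta)/\eta$ is classical in adaptive filtering (Feuer & Weinstein, 1985), and Volterra equations are a standard tool for SGD (Paquette et al., 2021). We add a uniform error bound for using this factor along a varying schedule with arbitrary weights.

**Schedule and weight design.** Functional scaling laws originate with Li et al. (2025). Li et al. (2026) and Bordelon & Mori (2026) derive optimal last-iterate schedules. Wen et al. (2026) prove that the easy-task schedule is optimal for the last iterate including its leading constant. We borrow their principle of equalizing the noise contributed by each step. Tian et al. (2025) emulate decay by merging, and Ousherovitch & Wang (2026) study the interaction of the two. Wang et al. (2026) trade mean checkpoint age against the squared norm of the weights. With power-law correlations, this tradeoff becomes a Riesz equilibrium problem. The potential identity we use for it is classical (Pólya & Szegő, 1931); see Kethepalli et al. (2021) for related problems with a hard wall.

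## 3 Preliminaries

**Setting and notation.** A feature vector $\boldsymbol\phi\in\ell^2$ has second-moment matrix $\operatorname{diag}(\lambda_j)$, with $\lambda_1\ge\lambda_2\ge\cdots$. Its label is $y=\sum_j\theta_j^*\phi_j+\epsilon$, where the series converges in $L^2$. The noise $\epsilon$ is independent of $\boldsymbol\phi$, with mean zero and variance one. The excess risk is $\mathcal E(\boldsymbol\theta)=\frac12\sum_j\lambda_j(\theta_j-\theta_j^*)^2$. As in [MM],

$$
\lambda_j\asymp j^{-q},\qquad g_j:=\lambda_j|\theta_j^*|^2\asymp j^{-1-sq},\qquad q>1,\quad s>0. \tag{3.1}
$$

We use the exponents

$$
p=1-1/q,\qquad \nu=1+p,\qquad \alpha=\nu/2,\qquad \zeta=\min\{s,p\}/q.
$$

The features have *kurtosis at most $\varkappa$* if $\mathbb E\langle u,\boldsymbol\phi\rangle^4\le\varkappa(\mathbb E\langle u,\boldsymbol\phi\rangle^2)^2$ for all $u\in\ell^2$. Gaussian features are always centered.

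**Dynamics and intrinsic time.** SGD starts from $\boldsymbol\theta_0=0$ and uses independent samples:

$$
\boldsymbol\theta_{k+1}=\boldsymbol\theta_k-\eta_k(\langle\boldsymbol\theta_k,\boldsymbol\phi_k\rangle-y_k)\boldsymbol\phi_k,\qquad 0\le k<N.
$$

Define

$$
\gamma(x)=\frac{x}{2(1-x)},\qquad \beta(\eta)=\sum_j\gamma(\eta\lambda_j),\qquad \psi(\eta)=\frac{\eta}{1-\beta(\eta)}.
$$

The root $\eta_c\in(0,1/\lambda_1)$ of $\beta=1$ is the classical mean-square stability threshold for Gaussian features. Fix any cap $0<\eta_{\max}<\eta_c$, and note that $\eta_{\max}\lambda_1<2/3$. A *schedule* is a deterministic sequence in $[0,\eta_{\max}]$. Write

$$
t_k=\sum_{i<k}\eta_i,\qquad \varphi(\tau)=\eta_k\ \text{ on }[t_k,t_{k+1}),\qquad \hat\eta=\max_k\eta_k,\qquad \mathrm{TV}=\sum_{k<N-1}|\eta_{k+1}-\eta_k|.
$$

**Baseline FSL.** The last-iterate signal function and forgetting kernel are

$$
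S(t)=\tfrac12\sum_jg_je^{-2\lambda_jt}\asymp(1+t)^{-s},\qquad K(t)=\tfrac12\sum_j\lambda_j^2e^{-2\lambda_jt}\asymp(1+t)^{-\nu}. \tag{3.2}
$$

**General merging.** A *design* consists of a schedule and deterministic weights $w_0,\dots,w_N\ge0$ with sum one. Its risk is $\overline{\mathcal E}=\mathbb E\,\mathcal E(\sum_iw_i\boldsymbol\theta_i)$. Let $\mu=\sum_iw_i\delta_{t_i}$, and let $U,V$ be independent with law $\mu$. The averaging transformations of [MM], written for a measure, are

$$
S_\mu=\mathbb E\,S\Big(\frac{U+V}2\Big),\qquad K_\mu(\tau)=\mathbb E\Big[K\Big(\frac{U+V}2-\tau\Big)\mathbf 1_{\{U,V>\tau\}}\Big]. \tag{3.3}
$$

Finally, set $Q=\Pr(|U-V|\le1)$. Weights spread evenly over a window of length $L\ge1$ have $Q\asymp1/L$.

## 4 A Sharp Functional Scaling Law for Merged SGD

The constants in the next theorem depend only on $(\lambda_j)$, $(g_j)$, $\eta_{\max}$ and $\varkappa$. In particular, it applies at every evaluation step. Appendix A contains the proof.

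**Theorem 1 (Sharp MM-FSL for SGD).** *Assume (3.1). The following statements hold for every $N$ and every design.*

*(a) For Gaussian features,*

$$
\Big|\overline{\mathcal E}-S_\mu-\int_0^{t_N}K_\mu(\tau)\,\psi(\varphi(\tau))\,d\tau\Big|\lesssim\hat\eta\,(1+\mathrm{TV})\,Q^{p+\zeta}. \tag{4.1}
$$

*(b) For features of kurtosis at most $\varkappa$, with $\varkappa\beta(\eta_{\max})<1$,*

$$
\Big|\overline{\mathcal E}-S_\mu-\int_0^{t_N}K_\mu(\tau)\,\varphi(\tau)\,d\tau\Big|\lesssim\hat\eta\,Q^p(\hat\eta+Q^\zeta). \tag{4.2}
$$

*(c) In both cases, $\overline{\mathcal E}\asymp S_\mu+\int_0^{t_N}K_\mu\varphi$. Moreover, uniformly over probability measures $\mu$ on $[0,\infty)$ and $\tau\ge0$,*

$$
S_\mu\asymp\int_0^\infty\frac{\mu([0,a])^2}{(1+a)^{1+s}}\,da,\qquad
K_\mu(\tau)\asymp\int_0^\infty\frac{\mu((\tau,\tau+a])^2}{(1+a)^{1+\nu}}\,da. \tag{4.3}
$$

### 4.1 Signal Learning: A Criterion for Saturation

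Fractional merging takes $\mu$ to be the law of $tX$ for a fixed random variable $X\in[0,1]$. By (4.3) and monotone convergence, $S_\mu\asymp t^{-s}$ as $t\to\infty$ if and only if

$$
\int_0^1\Pr(X\le u)^2u^{-1-s}\,du<\infty.
$$

No density or endpoint expansion is required. When $\Pr(X\le u)\asymp u^\kappa$, (4.3) recovers the three rates of [MM, Theorem 1]: $t^{-s}$ for $s<2\kappa$, $t^{-s}\log t$ for $s=2\kappa$, and $t^{-2\kappa}$ for $s>2\kappa$.

### 4.2 Noise Forgetting and the Cost of Feedback

**The diffusion underestimates the noise.** Take Gaussian features, a constant LR $\eta$, and $t=\eta N\to\infty$. Use a fractional profile with square-integrable density, rounded to checkpoint times. Then $Q=O(1/t)$ and $\int_0^tK_\mu\asymp t^{-p}$, so (4.1) gives

$$
\overline{\mathcal E}=S_\mu+\frac{1+O(t^{-\zeta})}{1-\beta(\eta)}\;\eta\int_0^tK_\mu(\tau)\,d\tau.
$$

The correction factor does not fade with training, and it diverges as $\eta\uparrow\eta_c$. For such profiles, part (b) justifies the uncorrected law when the LR tends to zero.

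**Oscillation cannot avoid the feedback.** Warmup followed by monotone decay has $\mathrm{TV}\le2\eta_{\max}$. Optimality over all schedules also requires a lower bound that does not involve $\mathrm{TV}$. Let $v_k=1+2\,\mathbb E\,\mathcal E(\boldsymbol\theta_k)$ be the mean squared residual at step $k$.

**Proposition 1 (Minimal noise injection).** *For Gaussian features, $N\ge2$, any schedule, and any block $B$ of $n$ consecutive steps with mean LR $\eta_B$,*

$$
\sum_{k\in B}\eta_k^2v_k\ge n\,\eta_B\,\psi(\eta_B)\,\big(1-Cn^{-p}\log N\big), \tag{4.4}
$$

*where $C$ is independent of $N$, the schedule, and the block.*

The proof is in Appendix A.1.

## 5 Implications for Joint Schedule and Merge Design

Let $\mathcal R_N$ be the infimum of $\overline{\mathcal E}$ over all designs. Define $\mathcal R_N^{\rm const}$ by restricting to constant schedules, and $\mathcal R_N^{\rm last}$ by requiring $w_N=1$.

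As in [MM, Theorem 2], we now assume $\lambda_j\sim c_\lambda j^{-q}$ and $g_j\sim c_*j^{-1-sq}$. Riemann summation gives $S(t)\sim C_St^{-s}$, $-S'(t)\sim sC_St^{-1-s}$ and $K(t/2)\sim C_Kt^{-\nu}$, where

$$
C_S=\frac{c_*\Gamma(s)}{2q(2c_\lambda)^s},\qquad C_K=\frac{c_\lambda^{1/q}\Gamma(\nu)}{2q}.
$$

A probability measure $\sigma$ on $\mathbb R$ has the limiting kernel

$$
F_\sigma(\tau)=\iint_{u,v>\tau}(u+v-2\tau)^{-\nu}\,\sigma(du)\,\sigma(dv).
$$

### 5.1 Hard Tasks: Beta Weights and a Threshold for Decay

Let $s<p$ and $T=\eta_{\max}N$. The leading risk is $S(T)$, and the design problem of [MM] concerns the excess above it. The window length and the excess have scales

$$
L=\Big(\frac{C_K\psi(\eta_{\max})\,T^{1+s}}{sC_S}\Big)^{1/\nu},\qquad
\Delta_N=sC_ST^{-1-s}L=C_K\psi(\eta_{\max})L^{-p}.
$$

Running at LR $\eta_{\max}/(1+d)$ forgoes $d$ units of intrinsic time for each unit gained, and divides the noise by $h(d)=\psi(\eta_{\max})/\psi(\eta_{\max}/(1+d))$. For $\sigma$ on $(-\infty,0]$, define

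$$
\Phi(z)=\min_{d\ge0}\Big\{d+\frac{z^2}{h(d)}\Big\},\qquad
\mathcal J(\sigma)=\int|u|\,\sigma(du)+\int_{-\infty}^0\Phi\big(\sqrt{F_\sigma(\tau)}\big)\,d\tau.
$$

With $Z=\mathrm B(\alpha,\alpha+1)$, where $\mathrm B$ is the beta function, put

$$
\ell_*=\Big(\frac{\pi}{Z\sin\pi\alpha}\Big)^{1/\nu},\qquad
\Theta_q=\frac{\pi Z}{\sin\pi\alpha}\bigg(\int_0^1\!\!\int_0^1\frac{(uv)^{\alpha-1}}{(2-u-v)^\nu}\,du\,dv\bigg)^{-1}.
$$

**Theorem 2 (Optimal design on hard tasks).** *For Gaussian features and $s<p$,*

$$
\mathcal R_N=S(T)+(M+o(1))\Delta_N,\qquad M=\inf_\sigma\mathcal J(\sigma).
$$

*(a) Among constant schedules,*

$$
\mathcal R_N^{\rm const}=S(T)+(M_0+o(1))\Delta_N,\qquad M_0=\frac{\nu^2\ell_*}{2(\nu^2-1)}.
$$

*This value is attained at LR $\eta_{\max}$ by distributing the checkpoint age $T-U$ as $\ell_*L\cdot\mathrm{Beta}(\alpha,\alpha+1)$, rounded to checkpoint times.*

*(b) We have $\Theta_q>1$, and $M=M_0$ if and only if*

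$$
\chi:=1+\frac{\eta_{\max}\beta'(\eta_{\max})}{1-\beta(\eta_{\max})}\le\Theta_q. \tag{5.1}
$$

*(c) For every cap, $\liminf_N(\mathcal R_N^{\rm last}-S(T))/\Delta_N>M$.*

**When is decay needed?** As the cap rises from $0$ to $\eta_c$, $\chi$ increases from $1$ to $\infty$. Thus (5.1) defines a single threshold strictly inside the stable range. Up to this threshold, constant LR with Beta weights is optimal among all designs. Above it, adding a monotone decay to a positive floor beats every constant-LR merge. The diffusion corresponds to $\chi=1$, so it misses this transition.

**Comparison with existing rules.** The tail and power families of [MM] have uniform and exponential limiting age laws. Both are strictly suboptimal, since the Beta law is the unique constant-LR minimizer. For $q=2$, the coefficients of $\Delta_N$ after tuning the window are:

| Design | Coefficient |
|---|---|
| Constant LR, Beta weights | $M_0\approx2.72$ |
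| Constant LR, power weights | $3(\pi/4)^{1/3}\approx2.77$ |
| Constant LR, tail weights | $\frac32(8/3)^{2/3}\approx2.88$ |

In this example, power averaging is within about 2% of the best possible coefficient whenever (5.1) holds.

### 5.2 Easy Tasks: The Optimal Leading Constant

For $\sigma$ on $[0,\infty)$, define

$$
A(\sigma)=C_S\iint\Big(\frac{u+v}2\Big)^{-s}\sigma(du)\,\sigma(dv),\qquad
\mathcal G(\sigma)=A(\sigma)+C_K\Big(\int_0^\infty\sqrt{F_\sigma(\tau)}\,d\tau\Big)^2.
$$

**Theorem 3 (Optimal design on easy tasks).** *For features of finite kurtosis and $s>p$,*

$$
N^{\frac{sq}{sq+1}}\,\mathcal R_N\longrightarrow G_*:=\inf_\sigma\mathcal G(\sigma)\in(0,\infty).
$$

*The constant $G_*$ is strictly smaller than $\liminf_NN^{sq/(sq+1)}\mathcal R_N^{\rm last}$. It is also strictly smaller than the optimal constants of the tail and power families in [MM, Theorem 2].*

The functional $\mathcal G$ is convex, and the schedule matched to $\sigma$ is proportional to $F_\sigma^{-1/2}$ in rescaled intrinsic time. For a point mass, this is the known last-iterate optimum $\eta_k\propto(1-k/N)^{2q-1}$. Theorem 3 shows that merging improves its leading constant for every $q>1$ and $s>p$.

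Appendix B proves Theorems 2 and 3 and treats $s=p$.

## 6 Conclusion

The merging law for Gaussian SGD has the kernel found in [MM], with noise injected at rate $\psi(\eta)$. This feedback determines when LR decay adds to the benefit of merging on hard tasks.

The results concern deterministic schedules and nonnegative weights. Exact constants at nonvanishing LR use Gaussian features. On hard tasks the design gain is in the second-order term, as in [MM]. We characterize $G_*$, and $M$ above the threshold, by convex problems that we have not solved in closed form.

## A Proof of Theorem 1

We write the risk exactly, replace the discrete responses by exponentials, and then control the feedback.

**Step 1: The exact risk.** Set $e_{jk}=\theta_{k,j}-\theta_j^*$, $m_{jk}=\lambda_j\mathbb Ee_{jk}^2$ and $m_k=\sum_jm_{jk}$, so that $v_k=1+m_k$. Then

$$
e_{j,k+1}=(1-\eta_k\lambda_j)e_{jk}+\eta_k\xi_{jk},
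$$

where $(\xi_{jk})_k$ are martingale differences. Given the past, $\xi_{jk}$ has variance $\lambda_j+\operatorname{Var}(\phi_j\sum_ie_{ik}\phi_i)$. Write $\mathbb E\xi_{jk}^2=\lambda_jv_{jk}$. Isserlis' formula in case (a), and Cauchy–Schwarz in case (b), give

$$
\text{(a) }\ v_{jk}=v_k+m_{jk},\qquad\qquad \text{(b) }\ 1\le v_{jk}\le1+\varkappa m_k. \tag{A.1}
$$

These facts do not need $\boldsymbol\theta^*\in\ell^2$, since Gaussianity and the kurtosis bound pass to $L^2$ limits. We obtain

$$
m_{j,k+1}=(1-\eta_k\lambda_j)^2m_{jk}+\eta_k^2\lambda_j^2v_{jk},\qquad m_{j0}=g_j. \tag{A.2}
$$

Let $\Pi_j(a,i)=\prod_{a\le l<i}(1-\eta_l\lambda_j)$ and $R_{jk}=\sum_{i>k}w_i\Pi_j(k+1,i)$. Define

$$
S_w=\tfrac12\sum_jg_j\Big(\sum_iw_i\Pi_j(0,i)\Big)^2,\qquad K_w(k)=\tfrac12\sum_j\lambda_j^2R_{jk}^2.
$$

Orthogonality of martingale differences gives

$$
\overline{\mathcal E}=S_w+\tfrac12\sum_{k<N}\sum_j\eta_k^2\lambda_j^2R_{jk}^2v_{jk}. \tag{A.3}
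$$

**Step 2: Bounds in terms of $Q$.** For $0<\lambda\le\lambda_1$, put $r_\lambda(\tau)=\mathbb E[e^{-\lambda(U-\tau)}\mathbf 1_{\{U>\tau\}}]$. Then $K_\mu=\frac12\sum_j\lambda_j^2r_{\lambda_j}^2$.

The masses $\mu_n$ of consecutive unit intervals satisfy $\sum_n\mu_n^2\le Q$. By Cauchy–Schwarz, $\sup_\tau r_\lambda^2\lesssim Q/\lambda$ and $\sum_n\mu_n\mu_{n+d}\le Q$ for every $d$. Summing over $d$ yields

$$
\int_{\mathbb R}r_\lambda^2=\frac{\mathbb Ee^{-\lambda|U-V|}}{2\lambda}\lesssim\min\Big\{\frac1\lambda,\frac Q{\lambda^2}\Big\}. \tag{A.4}
$$

Consequently,

$$
\sup K_\mu\lesssim Q,\qquad \int K_\mu\lesssim\sum_j\min\{\lambda_j,Q\}\lesssim Q^p. \tag{A.5}
$$

**Step 3: Discretization.** For $0\le x\le2/3$, we have $x\le-\log(1-x)\le\min\{2x,\,x+2x^2\}$. Hence, with $z=t_i-t_a$,

$$
e^{-\lambda_jz\min\{2,\,1+2\hat\eta\lambda_j\}}\le\Pi_j(a,i)\le e^{-\lambda_jz},\qquad
e^{-\lambda_jz}-\Pi_j(a,i)\le2\hat\eta\lambda_je^{-\lambda_jz/2}. \tag{A.6}
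$$

For $\tau\in[t_k,t_{k+1})$, write $k(\tau)=k$. The conditions $t_i>\tau$ and $i>k$ coincide, and $t_{k+1}-\tau\le\hat\eta$. Thus

$$
R_{jk}\lesssim r_{\lambda_j/2}(\tau),\qquad |R_{jk}^2-r_{\lambda_j}(\tau)^2|\lesssim\hat\eta\lambda_j\,r_{\lambda_j/2}(\tau)^2.
$$

Step 2 now gives

$$
\int_0^{t_N}|K_w(k(\tau))-K_\mu(\tau)|\,d\tau\lesssim\hat\eta Q,\qquad \sum_k\eta_k\lambda_j^2R_{jk}^2\lesssim Q, \tag{A.7}
$$

$$
0\le S_\mu-S_w\lesssim\hat\eta\sum_jg_j\lambda_j\big(\mathbb Ee^{-\lambda_jU/2}\big)^2\lesssim\hat\eta Q. \tag{A.8}
$$

**Step 4: Feedback contracts in two norms.** Put $\Lambda_j=2\lambda_j(1-\eta_{\max}\lambda_j)$ and $\gamma_j=\gamma(\eta_{\max}\lambda_j)$. Then $\Lambda_j\asymp\lambda_j$, $\eta_k\Lambda_j\le1/2$ and $\eta_{\max}\lambda_j^2=\Lambda_j\gamma_j$.

**Lemma 1.** *Let $c\ge1$ satisfy $c\,\beta(\eta_{\max})<1$. Suppose $z_{jk},b_{jk}\ge0$ and $z_k=\sum_jz_{jk}$ satisfy*

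$$
z_{j,k+1}\le(1-\eta_k\Lambda_j)z_{jk}+c\,\eta_k^2\lambda_j^2z_k+b_{jk},\qquad
a_j:=z_{j0}+\sum_kb_{jk}\le D(g_j+\lambda_j).
$$

*Then $\max_{k<N}z_k\lesssim D$ and $\int_0^{t_N}K_\mu(\tau)z_{k(\tau)}\,d\tau\lesssim DQ^{p+\zeta}$.*

*Proof.* Let $P_j(a,k)=\prod_{a\le l<k}(1-\eta_l\Lambda_j)$. Unrolling gives $z\le\sum_jf_j+\mathcal Az$, where

$$
f_{jk}=z_{j0}P_j(0,k)+\sum_{i<k}b_{ji}P_j(i+1,k),\qquad
(\mathcal Az)_k=c\sum_j\gamma_j\sum_{i<k}\eta_i\Lambda_jP_j(i+1,k)z_i.
$$

Both $\sum_{i<k}\eta_i\Lambda_jP_j(i+1,k)$ and $\sum_{k\ge a}\eta_k\Lambda_jP_j(a,k)$ telescope and are at most one. So the positive operator $\mathcal A$ has norm at most $c\beta(\eta_{\max})$ both in the maximum norm and in the norm $\|z\|_1=\sum_k\eta_k|z_k|$. Also, $\|f_j\|_\infty\le a_j$ and $\|f_j\|_1\le a_j/\Lambda_j$.

Therefore $z\le\sum_j(I-\mathcal A)^{-1}f_j$, which proves the first claim. For each $j$, use the better of the two bounds in (A.5):

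$$
\int K_\mu\,z_{k(\tau)}\lesssim\sum_ja_j\min\{Q^p,Q/\lambda_j\}\lesssim D\sum_jj^{-1-q\min\{s,p\}}\min\{Q^p,Qj^q\}.
$$

Split the sum at $j^q=Q^{-1/q}$. Since $\min\{s,p\}<1$, both parts are $O(Q^{p+\zeta})$. ∎

**Step 5: Parts (b) and (c).** Take $c=1$ in case (a) and $c=\varkappa$ in case (b). By (A.1) and (A.2),

$$
m_{j,k+1}\le(1-\eta_k\Lambda_j)m_{jk}+\eta_k^2\lambda_j^2(1+cm_k). \tag{A.9}
$$

The numbers $\hat m_j=(\hat\eta/\eta_{\max})\,\gamma_j/(1-c\beta(\eta_{\max}))$ satisfy $\eta_k^2\lambda_j^2(1+c\sum_i\hat m_i)\le\eta_k\Lambda_j\hat m_j$. Hence Lemma 1 applies to $z_{jk}=(m_{jk}-\hat m_j)_+$, with $b_{jk}=0$ and $D=1$. It gives

$$
\max_km_k\lesssim1,\qquad \int K_\mu\,m_{k(\tau)}\lesssim\hat\eta Q^p+Q^{p+\zeta}. \tag{A.10}
$$

Combining (A.1), (A.3), (A.7), (A.8) and (A.10) proves (b), because $p+\zeta\le1$.

For (c), we now know that $v_{jk}\asymp1$. By (A.6) and (3.2), $S_w\asymp S_\mu$ and $K_w(k(\tau))\asymp K_\mu(\tau)$. This proves the risk comparison. Next,

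$$
S_\mu\asymp\mathbb E(1+\max\{U,V\})^{-s}=s\int_0^\infty\mu([0,a])^2(1+a)^{-1-s}\,da.
$$

The same computation on the event $\{U,V>\tau\}$ gives the estimate for $K_\mu$.

**Step 6: Part (a).** By (A.9) and (A.10), $\max_km_{jk}\lesssim g_j+\lambda_j$. By (A.7), the summand $m_{jk}$ of $v_{jk}$ therefore contributes $O(\hat\eta Q)$ to (A.3). Thus

$$
\overline{\mathcal E}=S_\mu+\int_0^{t_N}K_\mu(\tau)\,\varphi(\tau)\,v_{k(\tau)}\,d\tau+O(\hat\eta Q). \tag{A.11}
$$

With $x=\eta_k\lambda_j$, the Gaussian recursion reads

$$
m_{j,k+1}=(1-2x+2x^2)m_{jk}+x^2v_k. \tag{A.12}
$$

At LR $\eta$, its fixed point is $m_j^\infty(\eta)=\gamma(\eta\lambda_j)/(1-\beta(\eta))$. This satisfies $1+\sum_jm_j^\infty(\eta)=1/(1-\beta(\eta))$ and $|\partial_\eta m_j^\infty|\lesssim\lambda_j$ on $[0,\eta_{\max}]$.

Subtracting the fixed-point equation from (A.12) shows that Lemma 1 applies with

$$
z_{jk}=|m_{jk}-m_j^\infty(\eta_k)|,\qquad b_{jk}=|m_j^\infty(\eta_{k+1})-m_j^\infty(\eta_k)|,\qquad c=1,\qquad D\lesssim1+\mathrm{TV}.
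$$

Since $|\eta_kv_k-\psi(\eta_k)|\le\hat\eta z_k$, (A.11) yields (4.1). ∎

### A.1 Proof of Proposition 1

The idea is to use $\log m_{jk}$ as a potential. For $0<y<1/2$ and $0\le x\le1$,

$$
\log(1-2x+x^2/y)\ge2x-4y. \tag{A.13}
$$

Indeed, the difference of the two sides vanishes at $x=2y$. Its derivative in $x$ is $2(x-2y)(1-x)/(y-2xy+x^2)$, whose denominator is positive.

Fix $j$. Put $x=\eta_k\lambda_j$, $\bar x=\eta_B\lambda_j$, $u_k=m_{jk}/v_k$ and $y=u_k/(1+2u_k)$. By (A.12), $m_{j,k+1}/m_{jk}=1-2x+x^2/y$. Also,

$$
4y=\min_z\{4u_k(1-z)^2+2z^2\}\le4u_k(1-\bar x)^2+2\bar x^2.
$$

Summing (A.13) over $B=\{a,\dots,a+n-1\}$ gives

$$
\sum_{k\in B}\frac{m_{jk}}{v_k}\ge n\gamma(\bar x)-\frac{\log(m_{j,a+n}/m_{ja})}{4(1-\bar x)^2}. \tag{A.14}
$$

From (A.2), $m_{j,k+1}\ge(1-x)^2m_{jk}+x^2\ge m_{jk}/(1+m_{jk})$. Hence $1/m_{jk}\le1/g_j+N$. Since also $m_{jk}\lesssim1$, the logarithm in (A.14) is at most $C\log N$ for $j\le N$.

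Sum (A.14) over $j\le J=\lceil n^{1/q}\rceil$. Using $1/v_k=1-\sum_jm_{jk}/v_k$ and $\sum_{j>J}\gamma_j\lesssim n^{-p}$, we find

$$
\sum_{k\in B}\frac1{v_k}\le n\big(1-\beta(\eta_B)+Cn^{-p}\log N\big).
$$

The inequality $(\sum_B\eta_k^2v_k)(\sum_B1/v_k)\ge(n\eta_B)^2$ now proves (4.4). ∎

## B Optimal Designs: Proofs of Theorems 2 and 3

### B.1 The Limiting Kernel

**Convexity and smoothing.** Let $\mathbf r_\sigma(\tau)$ be the function $\lambda\mapsto\int_{u>\tau}e^{-\lambda(u-\tau)}\sigma(du)$. In $L^2\big((0,\infty),\lambda^{\nu-1}d\lambda/\Gamma(\nu)\big)$, Tonelli's theorem gives

$$
F_\sigma=\|\mathbf r_\sigma\|^2,\qquad
\int_{\mathbb R}\langle\mathbf r_\sigma,\mathbf r_{\sigma'}\rangle\,d\tau=\frac1{2p}\iint|u-v|^{-p}\,\sigma(du)\,\sigma'(dv). \tag{B.1}
$$

Thus $\sqrt{F_\sigma}$ is convex in $\sigma$. A similar Laplace representation shows that $A$ is convex. For a probability density $f$ and a set $E$ of positive mass,

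$$
\sqrt{F_{\sigma*f}}\le\sqrt{F_\sigma}*f,\qquad F_{\sigma(\cdot\mid E)}\le F_\sigma/\sigma(E)^2. \tag{B.2}
$$

**Splitting a point mass.** Let $\sigma^\varepsilon=\frac12(\delta_t+\delta_{t-\varepsilon})$. Exponentials with different rates are not proportional, so the triangle inequality for $\mathbf r$ is strict when $\tau<t-\varepsilon$. Scaling and compactness give a constant $c>0$, independent of $\varepsilon$, such that

$$
\sqrt{F_{\sigma^\varepsilon}}\le\tfrac12\Big(\sqrt{F_{\delta_t}}+\sqrt{F_{\delta_{t-\varepsilon}}}\Big)-c\,\varepsilon^{-\alpha}\,\mathbf 1_{[t-3\varepsilon,\,t-2\varepsilon]}. \tag{B.3}
$$

On the indicated interval, all three square roots have order $\varepsilon^{-\alpha}$.

**Passing to the limit.** Define $\tilde S$ and $\tilde K$ by replacing $\lambda_j$ with $\lambda_j+2\eta_{\max}\lambda_j^2$ in the exponents of (3.2). The functions $\tilde S,\tilde S',\tilde K$ have the same leading asymptotics as $S,S',K$, and $S(t)-\tilde S(t)=O(t^{-1-s})$. By (A.6),

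$$
S_w\ge\mathbb E\,\tilde S\Big(\frac{U+V}2\Big),\qquad
K_w(k)\ge\mathbb E\Big[\tilde K\Big(\frac{U+V}2-t_k\Big)\mathbf 1_{\{U,V>t_k\}}\Big]. \tag{B.4}
$$

Consider a sequence of designs, origins $o_N$, and scales $\ell=\ell_N\to\infty$. Let $\sigma_N$ be the law of $(U-o_N)/\ell$. For $I=[a,b)$, let $B_I=\{k<N:t_k\in o_N+\ell I\}$. These steps are consecutive. If $o_N+\ell I\subset[0,t_N]$, their total LR is $\ell|I|+O(1)$.

**Lemma 2.** *(i) If $\sigma_N\to\sigma$ weakly, then uniformly over $k\in B_I$,*

$$
\ell^\nu K_w(k)\ge C_K\underline F(I)-o(1),\qquad \underline F(I):=\iint_{u,v>b}(u+v-2a)^{-\nu}\,\sigma(du)\,\sigma(dv).
$$

*As $I$ shrinks through the dyadic intervals containing $\tau$, $\underline F(I)$ increases to $F_\sigma(\tau)$.*

*(ii) Let $X\sim\sigma$ have compact support and a square-integrable density, with $o_N+\ell X\in[0,t_N]$. Define the weights by rounding $o_N+\ell X$ down to a checkpoint time. Then $Q=O(1/\ell)$, and $\ell^\nu K_\mu(o_N+\ell\,\cdot)\to C_KF_\sigma$ in $L^1(\mathbb R)$.*

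*Proof.* For (i), restrict (B.4) to $U,V>o_N+\ell b$ and replace $t_k$ by $o_N+\ell a$. The argument of $\tilde K$ is at least $\ell|I|$, so its asymptotic formula applies uniformly. The limiting integrand is bounded and lower semicontinuous, so the portmanteau theorem gives the bound. The last claim is monotone convergence.

For (ii), rounding moves each time by at most $\eta_{\max}$. If $X'$ is an independent copy of $X$, then $X-X'$ has a bounded density. Hence $Q=O(1/\ell)$ and $\mathbb E|X-X'|^{-p}<\infty$. The rescaled integrand in (3.3) converges almost everywhere and is at most $C(X+X'-2\tau)^{-\nu}\mathbf 1_{\{X,X'>\tau\}}$. By (B.1), this bound is integrable in $(X,X',\tau)$. Dominated convergence finishes the proof. ∎

### B.2 Hard Tasks: The Variational Formula

**Properties of $\Phi$.** For $\rho\ge1/\eta_{\max}$,

$$
\frac1{\psi(1/\rho)}=\rho-\frac12\sum_j\lambda_j-\frac12\sum_j\frac{\lambda_j^2}{\rho-\lambda_j}. \tag{B.5}
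$$

So $h$ is increasing and concave, with $h(0)=1$, $h'(0)=\chi$, and $h(d)=h_\infty d+O(1)$ for some $h_\infty>0$. It follows that $z^2/h(d)$ is jointly convex. Hence $\Phi$ is increasing and convex on $[0,\infty)$. Directly from its definition,

$$
\Phi(z)\le z^2\ \text{ with equality iff }\chi z^2\le1,\qquad \Phi(cz)\le c^2\Phi(z)\ \text{ for }c\ge1,\qquad \lim_{z\to\infty}\frac{\Phi(z)}z=\frac2{\sqrt{h_\infty}}. \tag{B.6}
$$

For constant schedules we use $\mathcal J_0(\sigma)=\int|u|\,d\sigma+\int F_\sigma$. Throughout this subsection, $o_N=t_N$ and $\ell=L$. Note that $L\asymp N^{(1+s)/\nu}=o(N)$.

**Lower bound.** Take designs, along a subsequence, for which $(\overline{\mathcal E}-S(T))/\Delta_N$ is bounded above. By (B.4) and convexity of $\tilde S$, we have $S_w\ge\tilde S(T)+|\tilde S'(T)|(T-\mathbb EU)$. Hence

$$
\frac{S_w-S(T)}{\Delta_N}\ge(1-o(1))\Big(\frac{T-t_N}L+\int|u|\,d\sigma_N\Big)-o(1). \tag{B.7}
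$$

Thus $T-t_N=O(L)$ and $(\sigma_N)$ is tight. Pass to a weak limit $\sigma$.

Fix $n$, and partition $[-2^n,0)$ into dyadic intervals $I$ of length $2^{-n}$. Write the mean LR on $B_I$ as $\eta_{\max}/(1+d_I)$. Since $T-t_N=\sum_k(\eta_{\max}-\eta_k)$,

$$
T-t_N\ge(1-o(1))\,L\sum_I|I|\,d_I.
$$

Each block has at least a constant multiple of $L$ steps. Proposition 1 therefore gives

$$
\sum_{k\in B_I}\eta_k^2v_k\ge(1-o(1))\,L|I|\,\frac{\psi(\eta_{\max})}{h(d_I)}.
$$

By (A.3), $\overline{\mathcal E}\ge S_w+\sum_k\eta_k^2v_kK_w(k)$. Combining these bounds with Lemma 2(i),

$$
\frac{\overline{\mathcal E}-S(T)}{\Delta_N}\ge(1-o(1))\bigg[\int|u|\,d\sigma+\sum_I|I|\Big(d_I+\frac{\underline F(I)}{h(d_I)}\Big)\bigg]-o(1).
$$

The expression in parentheses is at least $\Phi(\sqrt{\underline F(I)})$. Letting $N\to\infty$ and then $n\to\infty$ gives the lower bound $\mathcal J(\sigma)$.

For constant schedules, $T-t_N=o(N)$ forces $d_I\to0$, and the bound becomes $\mathcal J_0(\sigma)$. For the last iterate, it is $\mathcal J(\delta_0)$.

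**Upper bound.** Let $\mathcal J(\sigma)<\infty$. Condition $\sigma$ on a long interval $[-b,0]$, then convolve it with a smooth density supported in $[-\varepsilon,0]$. By (B.2), (B.6) and Jensen's inequality, the increase in $\mathcal J$ can be made arbitrarily small. We may therefore assume that $\sigma$ is as in Lemma 2(ii).

Both $y\mapsto\Phi(\sqrt y)$ and $y\mapsto d+y/h(d)$ are $1$-Lipschitz. Approximate $F_\sigma$ in $L^1$ by a nonnegative step function of compact support, and take the minimizing $d$ on each piece. This gives a compactly supported step function $d(\tau)$ with

$$
\int\Big(d+\frac{F_\sigma}{h(d)}\Big)\le\int\Phi(\sqrt{F_\sigma})+\varepsilon.
$$

Build the schedule backward from step $N$. For a piece $I$ with value $d$, use $\lceil L|I|(1+d)/\eta_{\max}\rceil$ steps at LR $\eta_{\max}/(1+d)$. Use $\eta_{\max}$ at all earlier steps, and take the weights of Lemma 2(ii). Then $\mathrm{TV}=O(1)$ and $T-t_N=L\int d+O(1)$. The mean value theorem and Lemma 2(ii) give

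$$
\frac{S_\mu-S(T)}{\Delta_N}\to\int d+\int|u|\,d\sigma,\qquad
\frac1{\Delta_N}\int K_\mu\,\psi(\varphi)\to\int\frac{F_\sigma}{h(d)}.
$$

The error in (4.1) is $O(L^{-p-\zeta})=o(\Delta_N)$. This proves the formula for $\mathcal R_N$. Taking $d=0$ attains $\mathcal J_0(\sigma)$ at constant LR, for every $\sigma$ as in Lemma 2(ii).

**The last iterate is suboptimal.** By (B.6) and $\alpha<1<\nu$, $\mathcal J(\delta_0)$ is finite. Also, $\mathcal J(\delta_{-\varepsilon})=\mathcal J(\delta_0)+\varepsilon$. Apply (B.3) with $t=0$. Use the linear growth of $\Phi$ in (B.6) on $[-3\varepsilon,-2\varepsilon]$, and convexity elsewhere. For some $c'>0$ and all small $\varepsilon$,

$$
\mathcal J(\sigma^\varepsilon)\le\mathcal J(\delta_0)+\varepsilon/2-c'\varepsilon^{1-\alpha}<\mathcal J(\delta_0).
$$

This proves Theorem 2(c).

### B.3 The Beta Profile and the Decay Threshold

Let $\sigma_*$ be the law of $-\ell_*\cdot\mathrm{Beta}(\alpha,\alpha+1)$, and write $\mathbf r_*=\mathbf r_{\sigma_*}$. Its density is square-integrable because $\alpha>1/2$.

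**The potential.** We claim that for $x\ge0$,

$$
P(x):=\int_0^1b^{\alpha-1}(1-b)^\alpha|x-b|^{-p}\,db\ge\frac{\pi(\alpha-px)}{\sin\pi\alpha},\qquad\text{with equality on }[0,1]. \tag{B.8}
$$

For $0<x<1$, the function $(1-1/z)^\alpha(1-x/z)^{-p}$ is analytic off $[0,1]$ and equals $1+(px-\alpha)/z+O(z^{-2})$ at infinity. On the upper side of the cut, its modulus is the integrand of $P$. Its argument is $\pi\alpha$ on $(x,1)$ and $\pi(1-\alpha)$ on $(0,x)$, and these have the same sine. Collapsing a large circle onto the cut proves the equality, which extends to the endpoints by continuity.

On $[1,\infty)$, $P$ is convex. Its right derivative at $1$ is $-p\,\mathrm B(\alpha,1-\alpha)=-p\pi/\sin\pi\alpha$. This proves the inequality.

**Optimality at constant LR.** Define the affine functional

$$
\mathcal L(\sigma)=\int|u|\,d\sigma+\int\big(2\langle\mathbf r_\sigma,\mathbf r_*\rangle-\|\mathbf r_*\|^2\big)\,d\tau.
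$$

By (B.1), $\mathcal L(\sigma)=\int W(|u|)\,d\sigma-\int F_{\sigma_*}$, where

$$
W(a)=a+\frac{\ell_*^{-p}}{pZ}P(a/\ell_*)\ge\frac{\alpha\ell_*}p.
$$

The inequality follows from (B.8) and the definition of $\ell_*$, and it is an equality on $[0,\ell_*]$. Hence $\mathcal L(\sigma)\ge\mathcal L(\sigma_*)=\mathcal J_0(\sigma_*)$. Since

$$
\mathcal J_0(\sigma)=\mathcal L(\sigma)+\int\|\mathbf r_\sigma-\mathbf r_*\|^2\,d\tau,
$$

$\sigma_*$ minimizes $\mathcal J_0$. Uniqueness of Laplace transforms shows that it is the only minimizer.

Its mean age is $\bar a=\alpha\ell_*/(\nu+1)$. Integrating $W$ against $\sigma_*$ gives $\bar a+2\int F_{\sigma_*}=\alpha\ell_*/p$. Therefore

$$
\mathcal J_0(\sigma_*)=\frac{\alpha\ell_*}2\Big(\frac1{\nu+1}+\frac1{\nu-1}\Big)=M_0.
$$

Together with Appendix B.2, this proves Theorem 2(a).

**The threshold.** For $a>0$, a change of variables gives

$$
F_{\sigma_*}(-a)=\frac1{\ell_*^\nu Z^2}\int_0^1\!\!\int_0^1\frac{(uv)^{\alpha-1}\,(1-au/\ell_*)_+^\alpha\,(1-av/\ell_*)_+^\alpha}{(2-u-v)^\nu}\,du\,dv.
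$$

This is decreasing in $a$ and tends to $1/\Theta_q$ as $a\downarrow0$.

Suppose $\chi\le\Theta_q$. Then $\chi\|\mathbf r_*\|^2\le1$ everywhere. Since $h(d)\le1+\chi d$, every $\sigma$ and $d\ge0$ satisfy

$$
d+\frac{\|\mathbf r_\sigma\|^2}{h(d)}\ge d+2\langle\mathbf r_\sigma,\mathbf r_*\rangle-h(d)\|\mathbf r_*\|^2\ge2\langle\mathbf r_\sigma,\mathbf r_*\rangle-\|\mathbf r_*\|^2.
$$

Thus $\mathcal J\ge\mathcal L\ge M_0$. Since also $M\le\mathcal J_0(\sigma_*)$, we get $M=M_0$.

Suppose instead $\chi>\Theta_q$. Then $\chi F_{\sigma_*}>1$ on an interval ending at zero. By (B.6), $M\le\mathcal J(\sigma_*)<M_0$. The function $F_{\sigma_*}$ is bounded and increasing on $(-\infty,0)$, so the step function $d$ in Appendix B.2 can be taken bounded and nondecreasing. The improving schedule is then a monotone decay to a positive floor.

**The inequality $\Theta_q>1$.** On the open unit square, $2-u-v>1-uv$. The double integral defining $\Theta_q$ is therefore strictly smaller than

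$$
\int_0^1\!\!\int_0^1\frac{(uv)^{\alpha-1}}{(1-uv)^\nu}\,du\,dv=\int_0^1z^{\alpha-1}(1-z)^{-\nu}\log\frac1z\,dz.
$$

The identity $\int_0^1z^{a-1}(1-z)^{b-1}\log(1/z)\,dz=-\partial_a\mathrm B(a,b)$ extends analytically to $b>-1$. At $a=\alpha$ and $b=1-2\alpha$, the reflection formulas for the digamma and gamma functions give

$$
-\partial_a\mathrm B(a,b)=\mathrm B(\alpha,1-2\alpha)\,\pi\cot\pi\alpha=\frac{\pi Z}{\sin\pi\alpha}.
$$

Hence $\Theta_q>1$, which completes the proof of Theorem 2. ∎

### B.4 Easy Tasks

Take $o_N=0$ and $\ell=N^{q/(sq+1)}$. Then $\ell^{-s}=\ell^{1/q}/N$, and $\ell/N\to0$ because $s>p$.

**Lower bound.** Formula (A.3), the bound $v_{jk}\ge1$, and Cauchy–Schwarz give

$$
\overline{\mathcal E}\ge S_w+\frac1N\Big(\sum_k\eta_k\sqrt{K_w(k)}\Big)^2. \tag{B.9}
$$

This step does not require $\varkappa\beta(\eta_{\max})<1$. Telescoping shows that $\sum_k\eta_k\lambda_jR_{jk}\ge\mathbb E(1-e^{-\lambda_jU})$. Apply Minkowski's inequality and keep the modes with $\lambda_j\ge1/(b\ell)$. For $b\ge1$ and large $N$, the second term of (B.9) is then at least

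$$
c\,\ell^{-s}\,b^{1/q}\Pr(U>b\ell)^2.
$$

Since $S_w\gtrsim\ell^{-s}\Pr(U\le\ell)^2$, we get $\mathcal R_N\gtrsim\ell^{-s}$. The same estimate shows that $(\sigma_N)$ is tight whenever $\ell^s\overline{\mathcal E}$ is bounded. Pass to a weak limit $\sigma$.

By (B.4), $S_w\ge\mathbb E\,\tilde S((U+V)/2+\varepsilon\ell)$. Letting $N\to\infty$ and then $\varepsilon\downarrow0$ gives $\liminf\ell^sS_w\ge A(\sigma)$.

If a dyadic interval $I\subset[0,\infty)$ has $\underline F(I)>0$, then $\ell I\subset[0,t_N]$ for large $N$. Apply Lemma 2(i) on finite dyadic partitions and refine them. This yields

$$
\liminf\ \ell^{\alpha-1}\sum_k\eta_k\sqrt{K_w(k)}\ge\sqrt{C_K}\int_0^\infty\sqrt{F_\sigma}.
$$

Since $2-2\alpha=1/q$, (B.9) gives $\liminf\ell^s\overline{\mathcal E}\ge\mathcal G(\sigma)$.

**Upper bound.** Let $\mathcal G(\sigma)<\infty$. Condition $\sigma$ on a long bounded interval, then convolve it with a smooth density supported in $[\varepsilon,2\varepsilon]$. The convolution does not increase $A$. By (B.2), it increases $\int_0^\infty\sqrt{F_\sigma}$ by at most $\int_0^{2\varepsilon}(2a)^{-\alpha}da$. We may thus assume that $\sigma$ has a smooth density supported in some interval $[\varepsilon,b]$. Then $F_\sigma$ is continuous.

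Choose a positive step function $\rho$ on $[0,b]$, close to a multiple of $\sqrt{F_\sigma}$ plus a small constant. We can arrange that $\int\rho<1$ and that $\int_0^bF_\sigma/\rho$ is arbitrarily close to $(\int_0^b\sqrt{F_\sigma})^2$.

For a piece $I$ with value $\rho$, run $\lceil N\rho|I|\rceil$ steps at LR $\ell/(N\rho)$. Set the remaining LRs to zero, and use the weights of Lemma 2(ii). Since $\hat\eta=O(\ell/N)\to0$, Theorem 1(b) applies with a smaller fixed cap, and its error is $o(\ell^{-s})$. Therefore

$$
\ell^s\overline{\mathcal E}\to A(\sigma)+C_K\int_0^b\frac{F_\sigma}\rho.
$$

This proves $\ell^s\mathcal R_N\to G_*$.

**Strict improvements.** For last iterates, the weak limit $\sigma$ is a point mass. The function $\mathcal G(\delta_t)=C_St^{-s}+c\,t^{1/q}$ attains a finite minimum at some $t>0$. By (B.3),

$$
\mathcal G(\sigma^\varepsilon)\le\mathcal G(\delta_t)+O(\varepsilon)-c'\varepsilon^{1-\alpha}<\mathcal G(\delta_t)
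$$

for small $\varepsilon$.

By [MM, Theorem 2], the optimum within each of the tail and power families is attained by a fixed profile. Let $\sigma$ be that profile, dilated to its optimal rescaled horizon $[0,b]$. Its constant is $A(\sigma)+C_Kb\int_0^bF_\sigma$. The density of $\sigma$ is positive and bounded near $b$, so $0<F_\sigma(\tau)\lesssim(b-\tau)^{2-\nu}$ there. Thus $F_\sigma$ is not constant, and Cauchy–Schwarz gives $(\int_0^b\sqrt{F_\sigma})^2<b\int_0^bF_\sigma$. This completes the proof of Theorem 3. ∎

### B.5 The Critical Regime

**Proposition 2.** *For Gaussian features and $s=p$,*

$$
N^s\mathcal R_N\to\inf\Big\{A(\sigma)+C_K\int_0^bF_\sigma(\tau)\,\psi(1/\rho(\tau))\,d\tau\Big\}.
$$

*The infimum is over $b>0$, probability measures $\sigma$ on $[0,b]$, and functions $\rho\ge1/\eta_{\max}$ with $\int_0^b\rho\le1$.*

*Proof.* Take $o_N=0$ and $\ell=N$. Along a subsequence, $t_N/N\to b$, $\sigma_N\to\sigma$ weakly, and $|B_I|/(N|I|)\to\rho_I$ for every dyadic interval $I$. As in Appendix B.4, $\liminf N^sS_w\ge A(\sigma)$, so we may assume $b>0$.

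The numbers $\rho_I$ form a nonnegative dyadic martingale on each unit interval. They converge almost everywhere to a function $\rho$ with $\int\rho\le1$ and $\rho\ge1/\eta_{\max}$ on $[0,b)$. Suppose the closure of $I$ lies in $[0,b)$. By Proposition 1 and Lemma 2(i), the block $B_I$ contributes at least $C_K|I|\,\underline F(I)\,\psi(1/\rho_I)-o(1)$ to $N^s\overline{\mathcal E}$. Refining the partition and applying Fatou's lemma proves the lower bound.

For the upper bound, take a feasible triple of finite value and extend $\rho$ by $1/\eta_{\max}$ outside $[0,b]$. Because $s=p$, $\int_{-\infty}^0F_\sigma$ is a constant multiple of $A(\sigma)$ and is finite. Convolve $\sigma$ and $\rho$ with the same smooth density on $[\varepsilon,2\varepsilon]$, and extend the horizon to $b+2\varepsilon$. By (B.5), $z^2\psi(1/\rho)$ is jointly convex. So (B.2) and Jensen's inequality show that the objective increases by at most $o(1)$ as $\varepsilon\downarrow0$, while $\int\rho\le1+O(\varepsilon)$.

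Approximate the new $\rho$ from above by a step function, and contract time by a factor $1-O(\varepsilon)$ to restore $\int\rho<1$. The contraction multiplies the objective by $1+O(\varepsilon)$. The schedule of Appendix B.4 now has bounded total variation, so Theorem 1(a) and Lemma 2(ii) give the upper bound. ∎
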